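# A second-moment proof of consistency for a spline-based comparison of nonlinear curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two regression curves can be compared through the $L_2$ distance between their least squares spline estimates, with critical values from a wild bootstrap. Zhao, Bakoyannis, Lourens and Tu used empirical process theory to argue that this test is consistent against fixed alternatives. A short proof is given that needs only the Cauchy–Schwarz and Markov inequalities and the weak law of large numbers. It holds under their conditions, for any common covariate distribution, when the fitted splines are bounded, as their argument tacitly requires. It also controls the bootstrap critical value. With Bernstein's inequality added, it covers unbounded splines when the covariate density is bounded below and the knots are quasi-uniform. An example shows that the statement is false if neither the splines nor the design is restricted.

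*Keywords:* Comparison of regression curves, Consistency of tests, Least squares splines, Wild bootstrap

## 1. Introduction

A basic requirement of a test for the equality of two regression curves is that it eventually detect any fixed difference between them. Zhao et al. [1] proposed a test based on B-spline estimates and a wild bootstrap, and their Theorem 1 asserts this property. Their argument combines bracketing numbers, a Glivenko–Cantelli theorem, a maximal inequality and a rate theorem for sieve estimators. We know of no other proof of the theorem.

We show that one variance calculation can replace these tools. The square of a spline is a piecewise polynomial with the same knots. Splines and their squares therefore lie in a single linear space whose dimension is small relative to the sample size, and on such a space the Cauchy–Schwarz inequality controls all sample averages at once. The group fits, the pooled fit and the bootstrap fits can then be handled by the same argument.

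One point of interpretation has to be settled. The sieve in [1] is displayed as a full linear space of splines. The proof, however, assigns it a finite bracketing number, which is impossible for a class containing all constants. We therefore take the sieve to be bounded, in keeping with the bound that [1] places on the parameter space, and prove the theorem with no condition on the covariate distribution. We also prove it for the full linear space under a regular design. With neither restriction the statement is false, as Proposition 1 shows.

## 2. Existing methods for establishing consistency

For kernel estimates, Dette and Neumeyer [2] analyzed $L_2$ tests under the null hypothesis and under fixed alternatives, and justified the wild bootstrap. For splines, the main difficulty is that a curve fitted to one group must be evaluated at the covariate values of the other. We review three ways of dealing with it.

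### 2.1. Sieve M-estimation

Zhao et al. [1] used the entropy calculation of Shen and Wong [3] and the theory in van der Vaart and Wellner [4] to obtain convergence of the estimates, and then of the statistic. They concluded with Lemma 14.15 of van der Vaart [5]. That lemma concerns nonrandom critical values, so it leaves open how the bootstrap quantile behaves under an alternative.

### 2.2. Distribution-free least squares

Györfi et al. [6] treated arbitrary covariate distributions by covering-number arguments, after truncating the least squares estimate. Mourtada et al. [7] sharpened the risk bound by a leave-one-out argument. Truncation changes the estimate, and neither work addresses this test.

### 2.3. Finite-dimensional arguments

Huang [8] and Cohen et al. [9] showed that empirical and population norms are close on suitable linear spaces. For splines, this requires conditions on the design. Koltchinskii [10, Example 1] bounded the empirical process over a finite-dimensional class by expanding in an orthonormal basis.

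That last calculation is the closest antecedent of our proof, and Lemma 1 is the same calculation with multipliers. We apply it directly to squared splines, which are commonly handled by entropy or by symmetrization and contraction. We also use two textbook devices, Schoenberg's spline approximation [11] and the basic inequality of least squares [12]. We claim no novelty for these ingredients. Table 1 summarizes the approaches.

**Table 1: Summary of the approaches**

| Approach | Arbitrary design | Comments |
|---|---|---|
| Sieve M-estimation [1] | Y | (+) Gives rates; (−) needs entropy bounds and a bounded sieve; bootstrap quantile not analyzed |
| Truncation [6, 7] | Y | (+) Needs only second moments; (−) concerns a different estimate |
| Norm equivalence [8, 9] | N | (+) Needs no bound on the splines; (−) restricts the design |
| Appendix A | Y | (+) Needs only second moments; covers the bootstrap quantile; (−) needs a bounded sieve |

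## 3. Curve comparison with spline estimates

### 3.1. Test statistic and wild bootstrap procedure

We consider two independent samples from the model
$$Y_{ij}=g_i(X_{ij})+\epsilon_{ij},\qquad i=1,2,\quad j=1,\dots,n_i .$$
As in [1], the observations within each group are i.i.d., and all covariates have the same law $P$ on $[0,1]$. We write $\|\cdot\|$ for the $L_2(P)$ norm and put $\Delta=\|g_1-g_2\|^2$.

A fixed alternative is a pair $(g_1,g_2)$ with $\Delta>0$. If $P$ has full support, this means any two distinct continuous curves. If $\Delta=0$, the data have a null distribution.

The index $0$ denotes the pooled sample. Let $n_0=N=n_1+n_2$, and for $i=1,2$ let $\lambda_i=n_i/N$. Define
$$\langle y,z\rangle_i=\frac1{n_i}\sum_{j=1}^{n_i}y_{ij}z_{ij},\qquad \langle y,z\rangle_0=\lambda_1\langle y,z\rangle_1+\lambda_2\langle y,z\rangle_2,\qquad g_0=\lambda_1g_1+\lambda_2g_2 .$$
The corresponding norms are $\|\cdot\|_i$. In these expressions a function stands for its values at the design points.

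For $k=0,1,2$, the sieve $\mathcal G_k$ is a set of splines of fixed order $m\ge1$ with $K_k$ nonrandom internal knots. The three sets of knots may differ. Fits are any measurable minimizers. The test of $H_0:g_1=g_2$ proceeds as follows.

Step 1: For $k=0,1,2$, let $\hat g_k$ minimize $\|Y-s\|_k$ over $s\in\mathcal G_k$. Compute $T=\|\hat g_1-\hat g_2\|_0^2$.

Step 2: Independently of the data, draw i.i.d. multipliers $V_{ij}$, equal to $(1-\sqrt5)/2$ with probability $q=(5+\sqrt5)/10$ and to $(1+\sqrt5)/2$ otherwise [13]. They have mean $0$ and variance $1$. Set $Y^*=\hat g_0+V(Y-\hat g_0)$.

Step 3: Refit the two groups with responses $Y^*$, and compute $T^*=\|\hat g_1^*-\hat g_2^*\|_0^2$.

Step 4: Reject $H_0$ if $T>\hat c$, where $\hat c$ is the $(1-\alpha)$ quantile of the bootstrap distribution and $0<\alpha<1$. This distribution may be the conditional law of $T^*$ given the data, or the empirical law of any number $B$ of replicates. In the latter case $\hat c$ is the order statistic of rank $\lceil B(1-\alpha)\rceil$.

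### 3.2. Consistency against fixed alternatives

The conditions of [1] are as follows.

C1. The errors are independent of the covariates, are centered, and have sub-exponential tails.

C2. Both curves are bounded by a constant $C\ge1/2$, are continuously differentiable, and have a bounded derivative of order $p\ge1$.

C3. For some $0<v<1$, we have $K_k=O(n_k^{v})$, and the longest knot interval has length $O(n_k^{-v})$.

C4. Both sample sizes tend to infinity, and $\lambda_1\to\lambda\in(0,1)$.

The range of $v$ is implicit in [1], whose rate exponent $\min\{pv,(1-v)/2\}$ is positive exactly there. From C1 and C2 we use only finite variance, continuity and the bound $C$.

We allow either of two specifications of the sieves.

S1 (bounded splines, any design). Each $\mathcal G_k$ contains the splines with B-spline coefficients in $[-C,C]$. Its members are bounded in absolute value by $M_N$, where $M_N=o(N^{(1-v)/2})$.

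S2 (unrestricted splines, regular design). Each $\mathcal G_k$ is the full spline space. For some $c>0$, $P$ is at least $c$ times Lebesgue measure on $[0,1]$, and every knot interval has length at least $cN^{-v}$.

Condition S1 includes a fixed bound on either the splines or their coefficients, and it also lets the bound grow.

**Theorem 1.** *Assume C1–C4, together with S1 or S2. Then $T\to\Delta$ and $\hat c\to0$ in probability. Consequently, under every fixed alternative the power $\Pr(T>\hat c)$ tends to $1$.*

The proof under S1 is given in full in Appendix A. Under S2 only one lemma needs a different proof, which is in Appendix B.1. The assumption in [1] that the test has asymptotic level $\alpha$ is not needed. Nor can that assumption take the place of S1 or S2.

**Proposition 1.** *Take unrestricted splines of order $2$, equal sample sizes, standard normal errors, $B=10$ and $\alpha=q^{10}\approx0.039$. There exist a law $P$ with a positive density and knots satisfying C3 such that*
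$$\Pr(T>\hat c)\to\alpha\quad\text{for all continuous } g_1,g_2 \text{ with } g_1(0)=g_2(0).$$
*Thus the test has asymptotic size exactly $\alpha$ under every null hypothesis, but is inconsistent against $g_1(x)=x$, $g_2(x)=0$.*

The proof is in Appendix B.2. The proposition serves only to show that some restriction is necessary, and Theorem 1 does not depend on it.

## 4. Discussion

Consistency of the test rests on two facts: the sieves approximate continuous functions, and their members and squares lie in a space of dimension $o(N)$. No entropy bound or convergence rate is needed. The argument also shows that the bootstrap critical value tends to zero under the alternative.

The scope is that of the theorem in [1], namely two groups, one covariate, independent observations and unpenalized fits. We have not studied whether the bootstrap attains its nominal level in general.

Proposition 1 exploits a single design point of extreme leverage. Such points are a known source of failure for least squares [7], and a single dominant observation is known to distort wild bootstrap tests [14]. Bounding the fitted curves is enough to prevent the resulting loss of consistency.

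## References

[1] S. Zhao, G. Bakoyannis, S. Lourens, W. Tu, Comparison of nonlinear curves and surfaces, Computational Statistics & Data Analysis 150 (2020) 106987.

[2] H. Dette, N. Neumeyer, Nonparametric analysis of covariance, The Annals of Statistics 29 (2001) 1361–1400.

[3] X. Shen, W. H. Wong, Convergence rate of sieve estimates, The Annals of Statistics 22 (1994) 580–615.

[4] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[5] A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 2000.

[6] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

[7] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919 (2021).

[8] J. Z. Huang, Projection estimation in multiple regression with application to functional ANOVA models, The Annals of Statistics 26 (1998) 242–272.

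[9] A. Cohen, M. A. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, Foundations of Computational Mathematics 13 (2013) 819–834.

[10] V. Koltchinskii, Local Rademacher complexities and oracle inequalities in risk minimization, The Annals of Statistics 34 (2006) 2593–2656.

[11] C. de Boor, A Practical Guide to Splines, revised edition, Springer, 2001.

[12] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, 2000.

[13] E. Mammen, Bootstrap and wild bootstrap for high dimensional linear models, The Annals of Statistics 21 (1993) 255–285.

[14] B. M. Pötscher, D. Preinerstorfer, How reliable are bootstrap-based heteroskedasticity robust tests?, arXiv:2005.04089 (2020).

# Appendices

## A Proof of Theorem 1

Probability statements refer to the joint law of the data and the multipliers. Let $W_k$ be the space of functions that are polynomials of degree at most $2m-2$ on each knot interval of $\mathcal G_k$. Its dimension is $(2m-1)(K_k+1)=O(N^v)$. If $u$ is a difference of two members of $\mathcal G_k$, then both $u$ and $u^2$ belong to $W_k$.

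**Lemma 1.** *Let $(X_j,\xi_j)$, $j\le n$, be i.i.d. copies of $(X,\xi)$, where $X\sim P$ and $E(\xi^2\mid X)\le\tau^2$. Let $W$ be a $d$-dimensional space of bounded measurable functions, and put*
$$\Lambda(w)=\frac1n\sum_{j=1}^n\xi_jw(X_j)-E[\xi w(X)].$$
*There is a random variable $Z\ge0$ with $EZ^2\le\tau^2d/n$ such that, almost surely, $|\Lambda(w)|\le Z\|w\|$ for all $w\in W$.*

*Proof.* Take a basis $\phi_1,\dots,\phi_d$ of $W$ that is orthogonal in $L_2(P)$, with each norm equal to $1$ or $0$. Put $Z^2=\sum_l\Lambda(\phi_l)^2$. Each $\Lambda(\phi_l)$ is a centered sample mean, so $E\Lambda(\phi_l)^2\le\tau^2\|\phi_l\|^2/n$. This bounds $EZ^2$ and shows that $\Lambda(\phi_l)=0$ almost surely when $\|\phi_l\|=0$. Now expand $w$ in the basis and apply Cauchy–Schwarz. ∎

We always use the lemma with $W=W_k$, $n=n_i$ and bounded $\tau$, so that $Z=O_p(N^{(v-1)/2})=o_p(1)$. Since the bound holds for all $w$ at once, $w$ may depend on the data.

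**Lemma 2.** *There is a random variable $\eta=o_p(1)$ such that, for all $i,k\in\{0,1,2\}$ and all differences $u$ of two members of $\mathcal G_k$,*
$$\big|\,\|u\|_i^2-\|u\|^2\big|\le\eta\,(1+\|u\|^2).$$

*Proof under S1.* Apply Lemma 1 with $\xi=1$ and $w=u^2$. The left side is at most
$$Z\|u^2\|\le2M_NZ\|u\|\le M_NZ(1+\|u\|^2),$$
and $M_NZ=o_p(1)$. Take the maximum over the nine pairs $(i,k)$. ∎

**The five fits.** Each fit $\hat f$ minimizes $\|R-\cdot\|_k$ over $\mathcal G_k$ for some response vector $R$. We assign it a target $f$:

- For $\hat f=\hat g_k$, $k=0,1,2$, we have $R=Y$ and take $f=g_k$.
- For $\hat f=\hat g_k^*$, $k=1,2$, we have $R=Y^*$ and take $f=g_0$.

We claim that in every case
$$\|\hat f-f\|_i=o_p(1),\qquad i=0,1,2. \tag{1}$$

Let $b_l$ be the B-splines for $\mathcal G_k$. Choose a point $t_l\in[0,1]$ in the support of each, and put $s=\sum_lf(t_l)b_l$. Then $s\in\mathcal G_k$ because $|f|\le C$. The $b_l$ are nonnegative and sum to one, and each support spans at most $m$ knot intervals. Since $g_1$ and $g_2$ are uniformly continuous, C3 gives $\|f-s\|_\infty\to0$.

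Put $u=\hat f-s$ and $r=1+\|u\|^2$. Then $\|u\|\le r$, and $\|u\|_k=O_p(r)$ by Lemma 2. It suffices to show that
$$\langle R-f,u\rangle_k=o_p(r). \tag{2}$$
Indeed, expanding $\|R-\hat f\|_k^2\le\|R-s\|_k^2$ gives $\|u\|_k^2\le2\langle R-s,u\rangle_k$. Hence Lemma 2 and (2) yield
$$\|u\|^2\le2\langle R-f,u\rangle_k+2\|f-s\|_\infty\|u\|_k+\eta r=o_p(1)\,(1+\|u\|^2).$$
This forces $\|u\|=o_p(1)$. Lemma 2 then gives $\|u\|_i=o_p(1)$ for each $i$, and (1) follows because $\hat f-f=u+(s-f)$.

To prove (2) for the original fits, apply Lemma 1 in group $i=1,2$ with $\xi=Y-f(X)$:
$$\langle Y-f,u\rangle_i=\int(g_i-f)\,u\,dP+o_p(r).$$
For the fit $\hat g_i$, the integral is zero. For the pooled fit, the two integrals cancel when averaged with weights $\lambda_1$ and $\lambda_2$. Thus (1) holds for $\hat g_0$, $\hat g_1$ and $\hat g_2$.

For the bootstrap fits, write
$$Y^*-g_0=V(Y-g_0)+(1-V)(\hat g_0-g_0).$$
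Apply Lemma 1 to $\xi=V\{Y-g_0(X)\}$, which has conditional mean zero given $X$. It shows that the first term contributes $o_p(r)$ to (2). Since $|1-V|\le2$, the second contributes at most $2\|\hat g_0-g_0\|_k\|u\|_k$, which is $o_p(r)$ by (1) for the pooled fit. This proves (1) for all five fits.

**The test.** By (1), the triangle inequality and the law of large numbers,
$$\sqrt T=\|g_1-g_2\|_0+o_p(1)\xrightarrow{p}\sqrt\Delta,\qquad \sqrt{T^*}\le\|\hat g_1^*-g_0\|_0+\|\hat g_2^*-g_0\|_0\xrightarrow{p}0 .$$
Fix $t>0$. If $\hat c>t$, the bootstrap distribution puts mass greater than $\alpha$ above $t$. Whether that distribution is exact or simulated, this mass has expectation $\Pr(T^*>t)$. Markov's inequality therefore gives
$$\Pr(\hat c>t)\le\Pr(T^*>t)/\alpha\to0 .$$
Finally, if $\Delta>0$, then $\Pr(T\le\hat c)\le\Pr(T\le\Delta/2)+\Pr(\hat c>\Delta/2)\to0$. ∎

*Remark 1.* We have used the statistic from the appendix of [1]. The main text of [1] sums over the first group only, giving $\lambda_1\|\hat g_1-\hat g_2\|_1^2$. By (1) with $i=1$, the same proof applies, with limit $\lambda\Delta$.

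*Remark 2.* The convergence rate obtained in [1] also follows from Lemma 1. Assume S1 with a fixed bound $M$. For $k=1,2$ and any nonrandom $s\in\mathcal G_k$, put $u=\hat g_k-s$. Using the lemma with $\xi=Y-s(X)$ and with $\xi=1$ gives
$$\|u\|^2\le2\langle Y-s,u\rangle_k+2MZ'\|u\|\le2\big(\|g_k-s\|+Z+MZ'\big)\|u\|,$$
where $Z$ and $Z'$ are $O_p(N^{(v-1)/2})$. If the sieve approximates $g_k$ within $O(N^{-pv})$ and $v=1/(1+2p)$, then $\|\hat g_k-g_k\|=O_p(N^{-p/(1+2p)})$.

## B Unrestricted splines

### B.1 Proof of Lemma 2 under S2

This is the familiar norm comparison of [8, 9], included for completeness. Fix $i$ and $k$. On each knot interval $I$, choose a basis $\psi_{I1},\dots,\psi_{Im}$ of the polynomials of degree less than $m$. Extend it by zero outside $I$, and take it orthonormal in $L_2(P)$.

By scaling and the equivalence of norms in finite dimension, such polynomials satisfy $\sup_I\psi^2\le c_m|I|^{-1}\int_I\psi^2dx$, where $c_m$ depends only on $m$. Hence S2 gives $\psi_{Ia}^2\le A:=c_mc^{-2}N^v$. Each product $\psi_{Ia}\psi_{Ib}$ is thus bounded by $A$ and has second moment at most $A$. For $0<t\le1$, Bernstein's inequality yields
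$$\Pr\big(|\langle\psi_{Ia},\psi_{Ib}\rangle_i-\mathbf 1_{\{a=b\}}|>t\big)\le2\exp\{-n_it^2/(4A)\}.$$
There are $O(N^v)$ triples $(I,a,b)$, and $n_i/A$ is of order $N^{1-v}$. The largest of these deviations, $\zeta$, is therefore $o_p(1)$. For $u=\sum_{I,a}\theta_{Ia}\psi_{Ia}$ we obtain
$$\big|\,\|u\|_i^2-\|u\|^2\big|\le\zeta\sum_I\Big(\sum_a|\theta_{Ia}|\Big)^2\le m\zeta\|u\|^2 .$$
This proves Lemma 2. The rest of Appendix A does not use the bound $M_N$, so Theorem 1 holds under S2. ∎

### B.2 Proof of Proposition 1

**The design.** Let $n_1=n_2=n$ and $X=\exp(1-1/U)$, with $U$ uniform on $(0,1)$. The density of $X$ is $x^{-1}(1-\log x)^{-2}\ge e/4$. Let $a$ and $a'$ be the values of $X$ at $U=n^{-4/5}$ and $U=n^{-4/5}+n^{-2}$.

For all fits use the knots $a,a',1/K,\dots,(K-1)/K$, where $K=\lceil n^{1/3}\rceil$. These satisfy C3 with $v=1/3$. Put $\rho=\exp(n^{1/5})$. With probability tending to one:

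(a) No design point lies in $[a,a']$.

(b) Each group has points in the first and last thirds of every knot interval in $[a',1]$.

(c) Each group has at least $n^{1/5}/2$ points in $[0,a]$.

(d) Any two design points in $[0,a]$ differ by a factor of at least $\rho$.

Indeed, (a) fails with probability at most $2/n$. For large $n$, (b) fails with probability at most $4Ke^{-n/(6K)}$. Chebyshev's inequality gives (c). For (d), the expected number of pairs of $U$-values in $[0,n^{-4/5}]$ within $n^{-7/5}$ of each other is $O(n^{-1/5})$. For a pair further apart, the reciprocals differ by at least $n^{1/5}$.

We condition on a design satisfying (a)–(d). All estimates below are uniform over such designs. Subtracting a constant from the responses changes neither $T$ nor $T^*$, so we may assume $g_1(0)=g_2(0)=0$.

**The fits.** By (a), each fit separates into a least squares line on $[0,a]$ and a spline fit on $[a',1]$. Let $\kappa$ be three times the Euclidean norm of the pooled vector $Y$, so that $\kappa=O_p(\sqrt n)$. Least squares is an orthogonal projection and $|V|\le2$. Hence, in each of the five fits, every fitted value and residual on its own sample is at most $\kappa$ in absolute value.

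By (b) and piecewise linearity, every fit is bounded by $3\kappa$ on $[a',1]$. That interval therefore contributes $O_p(n^2)$ to $NT$ and to $NT^*$.

Now fix one fit. Let $z_1>\dots>z_J$ be its design points in $[0,a]$, with responses $y_l$ and residuals $\delta_l$. Write the line as $\beta_0+\beta_1x/z_1$. By (d), $z_l/z_1\le1/\rho$ for $l\ge2$, and the fitted values at $z_1$ and $z_2$ show that $\beta_0,\beta_1=O(\kappa)$.

The normal equation $\sum_lz_l\delta_l=0$ gives $|\delta_1|\le N\kappa/\rho=o_p(1)$. Together with $\sum_l\delta_l=0$, this yields
$$\beta_0=\bar y+o_p(1),\qquad\beta_1=y_1-\bar y+o_p(1), \tag{3}$$
where $\bar y$ is the mean of $y_2,\dots,y_J$.

For the three original fits, $\bar y=o_p(1)$ by (c) and the continuity of the curves. Let $x_0$ be the largest pooled design point in $[0,a]$. By (3), $\hat g_0$ is uniformly $o_p(1)$ at all the other design points in $[0,a]$. At those points $Y^*=V\epsilon+o_p(1)$ uniformly. The mean $\bar y$ never involves $x_0$, so $\bar y=o_p(1)$ for the two bootstrap fits as well.

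**The test.** Consider the group that does not contain $x_0$. Let $x_1$ be its largest point in $[0,a]$, with error $\epsilon$ and multiplier $V$, and put $L=x_0/x_1\ge\rho$.

By (3), this group's fit equals $L\{\epsilon+o_p(1)\}$ at $x_0$, and its bootstrap fit equals $L\{V\epsilon+o_p(1)\}$ there. At the remaining design points in $[0,a]$, both are uniformly $O_p(L/\rho)$ by (d). The fits of the other group are $O(\kappa)$ on $[0,x_0]$. Since $\rho$ outgrows every power of $n$,
$$NT=L^2\{\epsilon^2+o_p(1)\},\qquad NT^*=L^2\{V^2\epsilon^2+o_p(1)\}.$$
Given the design, $\epsilon$ is standard normal, so $T^*/T=V^2+o_p(1)$.

The variable $V^2$ takes one value below $1$, with probability $q$, and one value above $1$. The multipliers are independent across replicates. The number of replicates with $T^*\ge T$ therefore converges in distribution to a binomial variable with parameters $B$ and $1-q$.

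For $B=10$ and $\alpha=q^{10}<1/10$, the critical value is the largest replicate. The rejection probability thus tends to $q^{10}=\alpha$. ∎

The special value of $\alpha$ serves only to make the size exact. With $B=200$ and $\alpha=0.05$, the same argument gives the limit $\Pr\{\mathrm{Bin}(200,1-q)\le10\}$, which is below $0.02$ by Chebyshev's inequality. The test is then conservative and still inconsistent.
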